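# Cycle slipping in nonlinear circuits under phase steps: a sharp logarithmic estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-algebraic criteria bound the number of cycles that a phase-locked loop (PLL) slips before it locks. Smirnova, Proskurnikov and Utina gave an explicit bound for a loop that starts at a zero of the detector characteristic, and stated that any other initial phase costs at most one more cycle. We show that no constant can replace "one", and we find the true order of growth. Fix a smooth detector with symmetric slope bounds, for instance a sinusoidal one, and multipliers for which their criterion applies. Over all stable filters of order $n$ that obey their frequency-domain inequality, with or without a delay, the largest phase deviation caused by a phase step is of order $\ln n$. The upper and lower coefficients of $\ln n$ agree asymptotically as the relative weight of the slope multiplier tends to zero. The final displacement of the phase, in contrast, is bounded independently of the filter. If the detector may vary with $n$, the final displacement can reach a constant times $\sqrt n$ cycles. We also give a logarithmic estimate of optimal order for distributed delays.

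## I. Introduction

A phase-locked loop adjusts an oscillator to the phase of a reference signal. Its standard model is a linear filter in feedback with a periodic nonlinearity, the characteristic of the *phase detector* [4], [8]. Even when all solutions converge, the phase error $\sigma$ may first travel through several periods $\Delta$. Following Stoker [15], the *number of slipped cycles* is the largest value of $\lfloor|\sigma(t)-\sigma(0)|/\Delta\rfloor$. This count includes excursions from which the phase returns, so we distinguish it from the *final displacement* $|\sigma(\infty)-\sigma(0)|$.

Ershova and Leonov [3] bounded the number of slipped cycles by combining a frequency-domain inequality with an algebraic condition. Popov's method carries this approach over to Volterra equations [8]. The inequality was weakened in [9], [10] by a term that uses the slopes of the detector. Building on this, Smirnova, Proskurnikov and Utina [12] gave an explicit bound $k\Delta$ on the deviation of solutions that start at a zero of the nonlinearity. The first of the two statements labelled Theorem 3 in [12] adds that $(k+1)\Delta$ is a bound for any initial phase. Further upper estimates appear in [2], [11], [13]. We know of no matching lower bound for the effect of the initial phase.

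The simplest test of this effect is a *phase step*: the loop is locked, and the reference phase jumps. In this paper we show that a phase step can cause arbitrarily many slips while the hypotheses of [12] hold with $k=1$. For a fixed detector and fixed multipliers, the worst case over filters of order $n$ grows as $\ln n$. The upper bound needs a different argument from that of [12], because Popov's functional is unbounded already over first-order filters.

The linear prototype of this law is Landau's theorem [7]: the largest possible sum of the first $n$ Taylor coefficients of a function bounded by one in the unit disc is asymptotic to $\pi^{-1}\ln n$. Our extremal filter is modelled on Fejér's classical examples of that phenomenon. We also use the Bakaev–Guzh procedure (see [8]), Schur's algorithm [5], and two known inequalities for rational functions [1], [6], [14]. The main work is to control the nonlinear feedback uniformly in the filter.

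## II. Problem setup

As in [12], the circuit is described by

$$\dot\sigma(t)=\alpha(t)+\rho\varphi(\sigma(t-h))-\int_0^t\gamma(t-x)\varphi(\sigma(x))\,dx. \tag{1}$$

Here $h\ge0$, and $\alpha,\gamma$ are piecewise continuous with $|\alpha(t)|+|\gamma(t)|\le Me^{-rt}$, $r>0$. The function $\varphi\in C^1$ has period $\Delta$ and two simple zeros per period. Its slope bounds are symmetric, as in [12, Theorem 3], and we normalize them to $\min\varphi'=-1$, $\max\varphi'=1$. Put

$$m=\max|\varphi|,\qquad \sigma_0=\sigma(0),\qquad \xi_0=\varphi(\sigma_0),$$

$$K(p)=-\rho e^{-hp}+\int_0^\infty\gamma(t)e^{-pt}dt.$$

We include in $\alpha$ the contribution of the prehistory, that is, $\rho\varphi(\sigma(t-h))$ for $t<h$. Let $\xi(t)=\varphi(\sigma(t))$ for $t\ge0$. For $t<0$ we then set $\xi=\alpha=0$ and $\sigma=\sigma_0$. Equation (1) becomes $\dot\sigma=\alpha-K\xi$. A phase step is the case $\alpha\equiv0$ with arbitrary $\sigma_0$.

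The criteria of [12] involve positive multipliers $\vartheta,\varepsilon,\delta,\tau$ and the inequality

$$\vartheta\operatorname{Re}K(i\omega)-(\varepsilon+\tau)|K(i\omega)|^2+\tau\omega^2-\delta\ge0\quad\forall\omega\in\mathbb R. \tag{2}$$

Let $P=\sqrt{\varepsilon+\tau(1-\varphi'^2)}$, and let $Q$ be an upper bound for Popov's functionals

$$I_T=\int_0^T\big(\vartheta\dot\sigma\xi+P(\sigma)^2\dot\sigma^2+\delta\xi^2\big)dt,\qquad T\ge0.$$

Theorem 1 of [12] gives $|\sigma(t)-\sigma_0|<k\Delta$ when $Q/k$ is smaller than the difference between the two sides of

$$2\sqrt\delta\int_0^\Delta|\varphi|P\,d\sigma>\vartheta\Big|\int_0^\Delta\varphi\,d\sigma\Big|. \tag{3}$$

We call the data $(\varphi,\vartheta,\varepsilon,\delta,\tau)$ *admissible* if (3) holds and $4\delta(\varepsilon+\tau)\le\vartheta^2$. The second condition is necessary for (2) at $\omega=0$. Thus admissibility covers every case in which that theorem applies.

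Theorem 3 of [12] requires (2) and the positive definiteness of two $3\times3$ matrices that depend on a parameter $a\in[0,1]$. Taking Schur complements and optimizing over $a$ reduces the latter requirement to

$$2\sqrt{\delta(\varepsilon J^2+\tau J_0^2)}>\vartheta\Big|\int_0^\Delta\varphi\,d\sigma\Big|+\frac qk, \tag{4}$$

where

$$J=\int_0^\Delta|\varphi|\,d\sigma,\qquad J_0=\int_0^\Delta|\varphi|\sqrt{1-\varphi'^2}\,d\sigma,$$

$$q=\frac1r\Big(\vartheta Mm+2(\varepsilon+\tau)Mm\Big(\frac Mr+|\rho|\Big)+(\varepsilon+\tau)\frac{M^2}2\Big).$$

The formula in [12] has $\rho$ and $\sup\varphi$ in place of $|\rho|$ and $m$. Our version only strengthens the hypothesis. By Minkowski's inequality, (4) with $q=0$ implies (3).

Our goal is to find how large $\sup_t|\sigma(t)-\sigma_0|$ can be when admissible data are fixed and $K$ ranges over the solutions of (2).

## III. Phase error estimates

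The idea is to apply Popov's method to a moving average of the solution, and to estimate the faster motions separately at each dyadic time scale. Define

$$c=\frac{\vartheta}{2(\varepsilon+\tau)},\qquad g=\sqrt{\frac{\tau}{\varepsilon+\tau}}<1,\qquad R=\sqrt{c^2-\frac{\delta}{\varepsilon+\tau}}<c.$$

Conditions (2) and (3) take the form

$$|K(i\omega)-c|\le|gi\omega+R|, \tag{5}$$

$$\sqrt{c^2-R^2}\int_0^\Delta|\varphi|\sqrt{1-g^2\varphi'^2}\,d\sigma>c\Big|\int_0^\Delta\varphi\,d\sigma\Big|. \tag{6}$$

The norms of $L^2(0,T)$ and $L^2(0,\infty)$ are denoted by $\|\cdot\|_T$ and $\|\cdot\|$. A function $G$ that is bounded and analytic for $\operatorname{Re}p>0$ acts causally on these spaces, with norm at most $\|G\|_\infty=\sup|G|$. We use splittings into such functions,

$$K=pG+H,\qquad\|G\|_\infty\le\lambda<1,\qquad\|H\|_\infty\le b. \tag{7}$$

By (5), $|K(i\omega)|\le2c+g|\omega|$. The Cauchy–Schwarz inequality therefore gives (7) for any $\lambda\in(g,1)$, with

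$$b=\frac{2c}{\sqrt{\lambda^2-g^2}},\qquad G=\frac{K}{p+b},\qquad H=bG. \tag{8}$$

Below, $C$ denotes constants that depend only on the admissible data and on $\lambda,b$. They do not otherwise depend on the filter, and they do not depend on the solution.

For $s>0$, let $\chi_s$ be the indicator of $[0,s)$ and put

$$\nabla_sf(t)=f(t)-f(t-s),\qquad A_sf(t)=\frac1s\int_{t-s}^tf(x)\,dx.$$

Let $\psi_s(t)\in[-1,1]$ be the mean value of $\varphi'$ between $\sigma(t-s)$ and $\sigma(t)$. Then

$$\nabla_s\xi=\psi_s\nabla_s\sigma+\xi_0\chi_s. \tag{9}$$

Applying $sA_s$ to $\dot\sigma=\alpha-K\xi$ and using (7) and (9), we get

$$(I+G\psi_s)\nabla_s\sigma=-\xi_0G\chi_s+sA_s(\alpha-H\xi), \tag{10}$$

where $\psi_s$ acts by multiplication. Consequently,

$$\|\nabla_s\sigma\|_T+\|\nabla_s\xi\|_T\le C\big(|\xi_0|\sqrt s+s\|\alpha\|+s\|\xi\|_T\big). \tag{11}$$

**Lemma 1.** *Let the data be admissible and let (2) and (7) hold. There is $s_0\in(0,1]$, depending only on the data and on $\lambda,b$, such that*

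$$\|\xi\|\le C(1+\|\alpha\|),\qquad\sup_{t\ge0}|A_{s_0}\sigma(t)-\sigma_0|\le C(1+\|\alpha\|^2).$$

*Proof.* Take $s\le1$. Until $s$ is fixed at the end, the constants do not depend on it. Put

$$z=A_s\sigma,\qquad u=A_s\xi,\qquad v=\dot z=s^{-1}\nabla_s\sigma,\qquad E=\|\alpha\|+s^{-1/2}.$$

*Step 1: an integral inequality.* For $R'>R$, the function $(K-c)/(gp+R')$ has norm at most one by (5). Since $u$ is Lipschitz and $u(0)=0$, letting $R'\downarrow R$ gives

$$\|(K-c)u\|_T^2\le\|g\dot u+Ru\|_T^2=g^2\|\dot u\|_T^2+R^2\|u\|_T^2+gRu(T)^2.$$

We have $|u|\le m$ and $v+cu=A_s\alpha-(K-c)u$. Also $\dot u=\psi_sv+\xi_0\chi_s/s$ by (9). Hence

$$\|v+cu\|_T\le\big(g^2\|\psi_sv\|_T^2+R^2\|u\|_T^2\big)^{1/2}+CE.$$

Let $F(\psi,v,u)=(1-g^2\psi^2)v^2+2cvu+(c^2-R^2)u^2$. Squaring the last inequality yields

$$\int_0^TF(\psi_s,v,u)\,dt\le CE\big(E+\|u\|_T+\|v\|_T\big). \tag{12}$$

*Step 2: a pointwise inequality.* By (6), we can choose $\kappa>0$ with $3\kappa<\min\{c^2-R^2,1-g^2\}$ so that

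$$\Pi=\sqrt{(c^2-R^2-3\kappa)(1-g^2\varphi'^2-3\kappa)},\qquad \nu=\frac{c\int_0^\Delta\varphi\,d\sigma}{\int_0^\Delta\Pi|\varphi|\,d\sigma}$$

satisfy $|\nu|\le1$. A primitive $W$ of $2c\varphi-2\nu\Pi|\varphi|$ is periodic, hence bounded. The inequality between the arithmetic and geometric means gives

$$F(\varphi'(z),v,\varphi(z))\ge W'(z)v+3\kappa\big(v^2+\varphi(z)^2\big).$$

If $|\psi|\le1$ and $|\psi-\varphi'(z)|\le\kappa/2$, it follows that

$$F(\psi,v,\varphi(z))\ge W'(z)v+2\kappa\big(v^2+\varphi(z)^2\big). \tag{13}$$

For arbitrary $|\psi|\le1$, inequality (13) holds after a constant is subtracted from its right side. Indeed, the difference of its two sides is at least $(1-g^2-2\kappa)v^2-C|v|$.

Put $Z=|\sigma-z|+|\nabla_s\sigma|+|\xi-u|$. The number $\psi_s(t)$ is an average of $\varphi'$ over points within $Z(t)$ of $z(t)$. By uniform continuity of $\varphi'$, (13) holds for $\psi=\psi_s(t)$ whenever $Z(t)$ is below a fixed positive level. Above that level, the subtracted constant is at most $CZ^2$.

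For $t\ge0$ we also have $|u-\varphi(z)|\le Z$. Replacing $\varphi(z)$ by $u$ in $F$ therefore costs at most $\kappa(v^2+\varphi(z)^2)+CZ^2$. Thus

$$F(\psi_s,v,u)\ge\frac d{dt}W(z)+\kappa\big(v^2+\varphi(z)^2\big)-CZ^2. \tag{14}$$

*Step 3: the choice of $s$.* Let $X^2=\|v\|_T^2+\|\varphi(z)\|_T^2$. Both $\|\xi\|_T$ and $\|u\|_T$ are at most $X+\|Z\|_T$. From (11) and the identity $f-A_sf=s^{-1}\int_0^s\nabla_xf\,dx$ we obtain

$$\|Z\|_T\le C\big(E+sX+s\|Z\|_T\big).$$

So $\|Z\|_T\le C(E+sX)$ for small $s$. Now (12) and (14) give

$$\kappa X^2\le C(E^2+EX+s^2X^2).$$

Fix $s=s_0$ so small that also $Cs_0^2\le\kappa/2$. Then $X\le C(1+\|\alpha\|)$ for all $T$, which bounds $\|\xi\|$. Finally, $z(0)=\sigma_0$ and

$$\Big|\int_{\sigma_0}^{z(T)}|\varphi(x)|\,dx\Big|\le\int_0^T|\varphi(z)v|\,dt\le X^2/2.$$

Each full period contributes $J>0$ to the left side, which bounds $|z(T)-\sigma_0|$. ∎

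**Theorem 1.** *Let the data be admissible and let (2) hold. Then every solution of (1) converges, and*

$$|\sigma(\infty)-\sigma_0|\le C(1+\|\alpha\|^2),$$

*where $C$ depends only on the data.*

*Proof.* Apply Lemma 1 to (8) with $\lambda=(1+g)/2$. The function $\xi$ is square integrable and Lipschitz on $[0,\infty)$, so it tends to zero. The zeros of $\varphi$ are isolated, so $\sigma$ converges. The average $A_{s_0}\sigma$ has the same limit. ∎

Convergence under conditions of this type is known [9]. The point of Theorem 1 is that the constant does not depend on the filter.

To estimate the faster motions, we introduce

$$\mu(\lambda)=\frac1{2\ln2}\sum_{l\ge2}l\lambda^l=\frac{\lambda^2(2-\lambda)}{2\ln2\,(1-\lambda)^2}.$$

We need two facts about a stable, strictly proper rational function $G_0$ of degree at most $n$. Its impulse response $\zeta$ satisfies

$$\int_0^\infty|\zeta(t)|\,dt\le2n\|G_0\|_\infty,\qquad t|\zeta(t)|\le n\|G_0\|_\infty. \tag{15}$$

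The first holds because the integral is at most twice the sum of the Hankel singular values, each of which is at most $\|G_0\|_\infty$; see [6], and [1] for discrete time. The second follows by Fourier inversion from Spijker's inequality [14], transferred from the circle to the imaginary axis:

$$\int_{\mathbb R}|G_0'(i\omega)|\,d\omega\le2\pi n\|G_0\|_\infty.$$

**Lemma 2.** *In Lemma 1, suppose that $G=e^{-hp}G_0$, where $G_0$ is as above. Let $w$ be the step response of $G$, and let $\tilde w=w-A_{s_0}w$. Then, at every $t\ge0$,*

$$|\sigma-A_{s_0}\sigma+\xi_0\tilde w|\le|\xi_0|\mu(\lambda)\ln n+C(1+\|\alpha\|), \tag{16}$$

$$|\tilde w|\le\frac\lambda\pi\ln n+C. \tag{17}$$

*Proof.* Let $s_j=2^{-j}s_0$. Since $A_s-A_{2s}=\frac12A_s\nabla_s$, every continuous $f$ satisfies

$$f-A_{s_0}f=\frac12\sum_{j\ge1}A_{s_j}\nabla_{s_j}f. \tag{18}$$

Solve (10) by the Neumann series in $L^2$. By Lemma 1,

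$$\nabla_s\sigma=\xi_0\sum_{l\ge1}(-1)^ly_{l,s}+Y_s,\qquad y_{l,s}=(G\psi_s)^{l-1}G\chi_s,$$

where $\|y_{l,s}\|\le\lambda^l\sqrt s$ and $\|Y_s\|\le Cs(1+\|\alpha\|)$. Since $|A_sf|\le s^{-1/2}\|f\|$, the terms $Y_{s_j}$ contribute at most $C(1+\|\alpha\|)$ to (18) for $f=\sigma$.

Fix $l$ and $t$, and put $t'=t-lh$. The function $y_{l,s}$ vanishes before time $lh$, so we may assume $t'>0$. We claim that

$$|A_sy_{l,s}(t)|\le\lambda^l\min\Big\{1,\ \sqrt{t'/s},\ (4n)^l\,\frac s{t'}\Big\}. \tag{19}$$

The first two bounds follow from the Cauchy–Schwarz inequality. The third needs proof only for $s\le t'/4$. Let $\zeta_l$ be the $l$-fold convolution of $|\zeta|$. Splitting $x$ into the sum of the $l$ convolution variables and using (15), we get

$$x\,\zeta_l(x)\le l\cdot n\lambda\,(2n\lambda)^{l-1}\le\tfrac12(4n\lambda)^l.$$

As $|\psi_s|\le1$, we have $|y_{l,s}(x)|\le(\zeta_l*\chi_s)(x-lh)$. Therefore

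$$|A_sy_{l,s}(t)|\le s\sup_{x\ge t'/2}\zeta_l(x),$$

and (19) follows.

At most $l\log_2(4n)+1$ of the scales $s_j$ lie in $[(4n)^{-l}t',\,t']$. Outside this interval the bounds (19) decay geometrically. Hence

$$\sum_j|A_{s_j}y_{l,s_j}(t)|\le\lambda^l\big(l\log_2(4n)+7\big).$$

The terms with $l\ge2$ thus contribute at most $|\xi_0|\mu(\lambda)\ln n+C$ to (18). Since $y_{1,s}=\nabla_sw$, the terms with $l=1$ contribute exactly $-\xi_0\tilde w$. This proves (16).

For (17), take $f=w$ in (18) and $l=1$ in (19). The scales outside $[t'/(4n),t']$ contribute at most $C$. The others, if there are any, telescope to $(A_{s'}-A_{s''})w$ with $s'<s''\le8ns'$. The frequency response of $A_s$ is $(1-e^{-i\omega s})/(i\omega s)$. That of $A_{s'}-A_{s''}$ therefore has modulus at most

$$\min\Big\{s''|\omega|,\ 1+\frac2{s''|\omega|},\ \frac4{s'|\omega|}\Big\}.$$

Multiply this by $|G(i\omega)/\omega|$ and integrate, splitting at $|\omega|=1/s''$ and $|\omega|=1/s'$. Fourier inversion gives

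$$|(A_{s'}-A_{s''})w|\le\frac\lambda\pi\Big(\ln\frac{s''}{s'}+7\Big),$$

which proves (17). ∎

**Theorem 2.** *Let the data be admissible, and let $g<\lambda<1$. Assume that*

*1) $K(p)=e^{-hp}K_0(p)$, where $h\ge0$ and $K_0$ is a stable proper rational function of degree at most $n$, $n\ge1$;*

*2) inequality (2) holds.*

*Then every solution of (1) satisfies*

$$\sup_{t\ge0}|\sigma(t)-\sigma_0|\le|\xi_0|\Big(\frac\lambda\pi+\mu(\lambda)\Big)\ln n+C(1+\|\alpha\|^2),$$

*where $C$ depends only on the data and $\lambda$.*

*Proof.* Apply Lemmas 1 and 2 to the splitting (8), whose rational part has degree at most $n+1$. ∎

No choice of $Q$ in [12] gives such a bound. Indeed, the first-order filters $K=c+g\Omega p/(p+\Omega)$, $\Omega>0$, all satisfy (5). After a phase step with $\xi_0\ne0$, they give $|\dot\sigma|\ge g\Omega|\xi_0|/2$ on an initial interval whose length is of order $1/\Omega$. Hence $\sup_TI_T$ grows at least linearly as $\Omega\to\infty$.

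We now show that the logarithm is attained for all admissible data.

**Theorem 3.** *Let the data be admissible, and let $0<\lambda\le g$. For every $n\ge1$ there is a stable proper real rational $K$ of degree at most $n$ such that*

*1) inequality (2) holds;*

*2) for every $\sigma_0$, the solution with $h=0$ and $\alpha\equiv0$ satisfies*

$$|\sigma(1)-\sigma_0|\ge|\xi_0|\Big(\frac\lambda\pi-\mu(\lambda)\Big)\ln n-C,$$

*where $C$ depends only on the data and $\lambda$.*

*Proof.* For $n<8$ take $K=c$ and enlarge $C$. For $n\ge8$, start from the entire function

$$S(p)=\frac2\pi e^{-p}\int_0^1(1-x)\frac{\sinh px}{x}\,dx.$$

Differentiation under the integral shows that

$$S(i\omega)=ie^{-i\omega}f(\omega),\qquad f(\omega)=\frac2\pi\int_0^\omega\frac{1-\cos x}{x^2}\,dx.$$

For $\omega>0$ we have $0\le f\le\min\{1,\omega\}$ and $1-f\le4/(\pi\omega)$. Also $|S(p)|\le|p|$ for $\operatorname{Re}p\ge0$. By the Phragmén–Lindelöf principle, $|S|\le1$ in this half-plane.

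Next we approximate $S$ by Schur's algorithm [5] in the variable $z=(n-p)/(n+p)$. A nonconstant analytic function that is bounded by one in the disc and has real Taylor coefficients can be written as $(a+zV)/(1+azV)$. Here $a\in(-1,1)$, and $V$ is again bounded by one and has real coefficients. Repeat this step $n-1$ times, stopping earlier if a constant appears, and replace the last function by its value at $z=0$.

This produces a real rational $S_n$ of degree at most $n-1$ with $\|S_n\|_\infty\le1$, such that $S_n-S$ vanishes to order at least $n$ at $p=n$. By the Schwarz lemma,

$$|S_n(p)-S(p)|\le2\Big|\frac{n-p}{n+p}\Big|^n.$$

For $p=x+i\omega$ with $0\le x\le n/4$ and $|\omega|\le n/4$, we have

$$\Big|\frac{n-p}{n+p}\Big|^2=1-\frac{4nx}{|n+p|^2}\le1-\frac{32x}{13n}.$$

In this rectangle, therefore,

$$|(S_n(p)-S(p))e^p|\le2e^{-3x/13}. \tag{20}$$

Define

$$G(p)=\frac{\lambda nS_n(p)}{p+n},\qquad K(p)=c+pG(p).$$

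Then $K$ has degree at most $n$, and it satisfies (5) and (7) with $H=b=c$. The step response of $G$ at time $1$ is

$$w(1)=\frac\lambda{2\pi i}\int_{1-i\infty}^{1+i\infty}S_n(p)\frac{ne^p}{p(p+n)}\,dp.$$

Write $S_n=S+(S_n-S)$. Since $S(0)=0$, the integral containing $S$ can be moved to the imaginary axis. It equals

$$\frac\lambda\pi\int_0^\infty\frac{f(\omega)}\omega\,\frac{n^2}{n^2+\omega^2}\,d\omega=\frac\lambda\pi\ln n+O(1).$$

For the integral containing $S_n-S$, replace the upper half of the contour by the polygonal path

$$1\ \to\ (1+i)n/4\ \to\ in/4\ \to\ i\infty,$$

and the lower half by its reflection. The first segment contributes $O(1)$ by (20) and $|p|\ge1$. The second contributes $O(1)$ by (20) and $|p|\ge n/4$. On the last ray the integrand has modulus at most $2n/\omega^2$, which again gives $O(1)$.

Thus $w(1)=(\lambda/\pi)\ln n+O(1)$. By causality,

$$|A_{s_0}w(1)|\le s_0^{-1/2}\|w\|_{L^2(0,1)}\le s_0^{-1/2}.$$

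The claim now follows from (16) and Lemma 1. ∎

Let $D_n$ be the supremum of $|\sigma(t)-\sigma_0|$ over all $t$, all phase steps, and all filters satisfying the conditions of Theorem 2.

**Corollary 1.** *For all admissible data,*

$$0<\max_{0<\lambda\le g}\Big(\frac\lambda\pi-\mu(\lambda)\Big)\le\liminf_{n\to\infty}\frac{D_n}{m\ln n}\le\limsup_{n\to\infty}\frac{D_n}{m\ln n}\le\frac g\pi+\mu(g).$$

*Both bounds equal $(g/\pi)(1+O(g))$ as $g\to0$.*

This follows from Theorems 2 and 3, since $\mu(\lambda)=O(\lambda^2)$. The effect is due to the slope term in (2). If $\tau=0$ and $\alpha\equiv0$, then (5) gives $I_T\le0$, and (3) excludes any slip.

**Corollary 2.** *Let $\varphi(\sigma)=\sin\sigma-\beta$ with $0\le\beta<1$. For every $N$ there are multipliers and a system (1), with $h=0$ and $\alpha\equiv0$, such that (2) and (4) hold with $k=1$ and some solution slips at least $N$ cycles.*

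*Proof.* Take $\vartheta=2$, $\delta=1$ and $\varepsilon=1-\tau$. Since $J>|\int_0^\Delta\varphi\,d\sigma|$, inequality (4) with $q=0$ holds for small $\tau$. The data are then admissible. Theorem 3, with small $\lambda$ and large $n$, gives a solution that slips at least $N$ cycles.

To make $q$ small, we rescale time. The function $\sigma(t/\Theta)$ solves (1) with coefficient $\rho/\Theta$, kernel $\Theta^{-2}\gamma(t/\Theta)$ and transfer function $\Theta^{-1}K(\Theta p)$. The multipliers $(\vartheta,\Theta\varepsilon,\delta/\Theta,\Theta\tau)$ preserve (2) and the left side of (4). Since $\alpha\equiv0$, the constants $M$ and $r$ become $M/\Theta^2$ and $r/\Theta$. Hence $q=O(1/\Theta)$, and (4) holds with $k=1$ for large $\Theta$. ∎

So the bound $(k+1)\Delta$ in [12] fails. Its proof restarts the solution at the first zero of $\varphi(\sigma(t))$. The new forcing term then contains the response of the filter to the preceding motion, and it need not obey the old bound with constant $M$. Our examples do not contradict the claim of [12] for $\varphi(\sigma_0)=0$.

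## IV. Example

The excursions in Theorem 3 require very high filter orders, and by Theorem 1 the phase returns from all but a bounded part of them. When the detector is allowed to vary, polynomial order suffices and the slips are permanent.

**Theorem 4.** *Let $\vartheta=2$, $\delta=1$, $\tau=17^{-2}$ and $\varepsilon=1-\tau$. For every integer $N\ge1$ there are a detector $\varphi$ and a stable proper rational $K$ of degree at most $2\cdot10^4(N+2)^2+1$ such that*

*1) inequality (2) holds, and (4) holds with $q=0$;*

*2) some phase step gives $\sigma(\infty)-\sigma_0>N\Delta$.*

*After time and the multipliers are rescaled as in Corollary 2, (4) holds with the actual $q$ and $k=1$.*

*Proof.* Here $c=1$, $R=0$ and $g=1/17$. The filter will turn the initial step into a train of weak echoes, each able to push the phase across a narrow barrier. Put

$$N_1=N+2,\qquad\eta=\frac1{4000N_1},\qquad\ell=\frac1{200\eta^2},$$

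$$n_0=10^4N_1^2+1,\qquad T_0=16n_0=2\ell+16.$$

*The detector.* On the *short arc* $|\sigma|\le\pi\eta$, let $\varphi(\sigma)=\eta\cos(\sigma/\eta)$. Define the *long arc* parametrically by

$$\varphi\Big(\pi\eta+\int_0^xU(y)\,dy\Big)=-U(x),\qquad U(x)=\eta+(1-\eta)\sin^2\frac{\pi x}\ell,\qquad0\le x\le\ell.$$

Extend $\varphi$ with period $\Delta=2\pi\eta+\int_0^\ell U\,dx$.

On the long arc, $\varphi'=-U'/U$ and $|U'|\le\pi/\ell<\eta$. At the junctions both pieces have value $-\eta$ and derivative zero. So $\varphi\in C^1$ has two simple zeros per period and slope bounds $\pm1$. Moreover,

$$\varphi\le\eta,\qquad|\varphi\varphi'|\le\eta,\qquad\varphi(\Delta/2)=-1.$$

The positive part of $\varphi$ has area $2\eta^2$, so $\int_0^\Delta\varphi\,d\sigma=-(J-4\eta^2)<0$. Also

$$J-J_0\le\int_0^\Delta|\varphi|\varphi'^2d\sigma=\frac43\eta^2+\int_0^\ell U'^2dx\le\frac43\eta^2+\frac{\pi^2}{2\ell}<1000\eta^2.$$

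Since $\varepsilon+\tau=1$ and $1000\tau<4$,

$$\sqrt{\varepsilon J^2+\tau J_0^2}\ge\varepsilon J+\tau J_0>J-4\eta^2.$$

This is (4) with $q=0$.

*The filter.* Let $K=1+pG$, where $G$ has impulse response

$$\zeta(t)=7\eta\,2^{-t/(N_1T_0)}\left(\frac{\sin(\pi n_0t/T_0)}{n_0\sin(\pi t/T_0)}\right)^2.$$

The last factor is a Fejér kernel of period $T_0$, which is a combination of $2n_0-1$ exponentials. This gives the stated degree. The kernel takes values in $[0,1]$ and has integral $16$ over a period. It is at least $8/\pi^2$ within distance $4$ of each multiple of $T_0$. Hence

$$0\le\zeta\le7\eta,\qquad\int_0^\infty\zeta\,dt\le\frac{112\eta}{1-2^{-1/N_1}}\le224\eta N_1<\frac1{17}, \tag{21}$$

$$\zeta(t)\ge2.8\,\eta\quad\text{for }|t-jT_0|\le4,\quad j=1,\dots,N+1. \tag{22}$$

By (21), $|K(i\omega)-1|\le|\omega|/17$, which is (5).

*The solution.* Take $\alpha\equiv0$ and $\sigma_0=\Delta/2$, so that $\xi_0=-1$. Then

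$$\dot\sigma(t)=-\varphi(\sigma(t))+\zeta(t)-\int_0^t\zeta(t-x)\dot\xi(x)\,dx,\qquad\dot\xi=\varphi'(\sigma)\dot\sigma.$$

The number $B=\sup_{(0,T]}|\dot\xi|$ satisfies $B\le\eta+7\eta+B/17$. Thus $B\le17\eta/2$ for every $T$, and

$$\dot\sigma\ge-\varphi(\sigma)+\zeta(t)-\eta/2.$$

On a long arc this gives $\dot\sigma\ge|\varphi(\sigma)|/2>0$. Such an arc is therefore traversed in time at most $2\ell$, and none of its points can be crossed backwards. During the intervals (22), $\dot\sigma\ge\eta$ at every phase.

We claim that $\sigma(jT_0+4)\ge j\Delta+\pi\eta$ for $j=0,\dots,N+1$. This holds for $j=0$, because $\sigma_0$ lies on the first long arc. Suppose it holds for some $j\le N$. Since $T_0-8>2\ell$, we get

$$\sigma\big((j+1)T_0-4\big)\ge(j+1)\Delta-\pi\eta.$$

The next echo adds at least $8\eta>2\pi\eta$, which completes the induction.

Hence $\sigma(t)>(N+1)\Delta$ for all large $t$. The limit exists by Theorem 1, and it exceeds $\sigma_0+N\Delta$. ∎

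## V. Extension: distributed delays

For a general kernel $\gamma$ the filter has no finite order. Its role is played by

$$\Lambda=2+|\rho|+\int_0^\infty|\gamma(t)|\,dt\le2+|\rho|+M/r.$$

**Theorem 5.** *Let the data be admissible and let (2) hold. Then every solution of (1) satisfies*

$$\sup_{t\ge0}|\sigma(t)-\sigma_0|\le C\big(1+\|\alpha\|^2+|\xi_0|\ln\Lambda\big),$$

*where $C$ depends only on the data. For no admissible data can $\ln\Lambda$ be replaced by a function that is $o(\ln\Lambda)$.*

*Proof.* Use (8) with $\lambda=(1+g)/2$. Put $j_*=\lceil\log_2\Lambda\rceil$ and $s=s_{j_*}\le1/\Lambda$. Since $|\dot\sigma|\le|\alpha|+m\Lambda$, we have $|\sigma-A_s\sigma|\le\|\alpha\|+m$.

The difference $A_s\sigma-A_{s_0}\sigma$ consists of the first $j_*$ terms of (18). By (11) and Lemma 1, the $j$th term has modulus at most

$$s_j^{-1/2}\|\nabla_{s_j}\sigma\|\le C\big(|\xi_0|+\sqrt{s_j}\,(1+\|\alpha\|)\big).$$

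Summing over $j\le j_*$ and using Lemma 1 proves the estimate.

The filters of Theorem 3 satisfy $\|K\|_\infty\le c+n$. By (15), they have $\Lambda=O(n^2)$. With a small fixed $\lambda$ in that theorem and $|\xi_0|=m$, their deviation is at least a positive multiple of $\ln n$, and hence of $\ln\Lambda$, for large $n$. The estimate just proved also forces $\Lambda\to\infty$ along this sequence. ∎

## VI. Conclusion

For a fixed detector with symmetric slope bounds and fixed admissible multipliers, the frequency-domain inequality of [12] allows a phase step to cause a number of slips that is logarithmic in the filter order, and no more. The final displacement is bounded independently of the filter, but not uniformly over detectors.

Two questions remain open. We have determined the coefficient of $\ln n$ only asymptotically as $g\to0$. We also do not know whether the growth $\sqrt n$ in Theorem 4 is the largest possible when the detector varies.
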